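\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assume}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}{\noindent\emph{Proof.} }
\newcommand{\eop}{\hfill$\square$\medskip}

\title{\LARGE\bf Dendritic trafficking: sharp worst-case speed limits\\ for synaptic scaling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Synaptic scaling regulates neural activity through cargo that travels along crowded, branching dendrites. We determine how fast this feedback can be in the worst case over morphologies. We consider a single neuron with integral control, monotone mass-conserving transport and uniform degradation rates. Let $\kappa$ be the speed of the loop and $T$ the sum of the mRNA and protein lifetimes. There is an explicit threshold $\Gamma_*\in(1.46,1.5)$. If $\kappa T<\Gamma_*$ and the integrator has any positive leak, the neuron forgets its initial state on every tree, for every input and every prescribed growth history. For each $\kappa T>\Gamma_*$, suitable periodic inputs make some unbranched crowded dendrite chaotic when the leak is small. For fixed morphology and constant inputs, we give a global stability test in which the tree enters only through the maximal slope of its steady-state response. Its constant is $3/2$ when delivery is inefficient, and no larger constant holds for all monotone transport laws.
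\end{abstract}

\section{INTRODUCTION}

A neuron keeps its average activity near a set point by adjusting the abundance of its channels and receptors \cite{turrigiano}. In a standard description, the soma integrates a calcium error and sets the production of mRNA accordingly \cite{oleary}. The correction takes effect only after this cargo has been carried into the dendrites and translated. Transport is slow \cite{williams}, it saturates when the tracks are crowded, and it runs on a tree that changes during development. It is therefore natural to ask how aggressive the feedback can safely be, and how the answer depends on the shape of the cell.

Aljaberi, O'Leary and Forni \cite{source} studied this question on a chain of crowded compartments with slow growth. Their stability theorem asks for a sufficiently small gain, and the gain certified by its proof vanishes with the leak of the integrator. The same is true of the result for linear transport on general graphs in \cite{global}. Numerical certificates for a related three-compartment model are given in \cite{qualitative}, where branching is left open. The general theory of low-gain integral control \cite{simpson} provides a safe gain that depends on the plant. These results do not identify the largest gain that is safe for all dendrites.

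We find this gain exactly, for monotone mass-conserving transport with uniform degradation. Here a gain is called safe if all solutions driven by the same inputs converge to one another. The limit is set by the lifetimes of the molecules. Branching, heterogeneous synapses and prescribed growth of any speed cannot lower it. Immediately above it, the chain model of \cite{source} can be chaotic under periodic inputs. We then show that, for a fixed tree and constant inputs, one steady-state measurement bounds the effect of every lag caused by transport. This gives a second criterion, whose constant $3/2$ is optimal in the limit of inefficient delivery.

Two known ideas enter the stability proofs. The first is that monotone mass-conserving dynamics are nonexpansive in $\ell_1$ \cite{crandall}; see \cite{como,zarai} for flow networks and exclusion models. The second is the $3/2$ method of Myshkis and Yorke for scalar delay equations \cite{yorke}. It was extended to distributed delays by Krisztin \cite{krisztin}, and to bounded delays with a decay term in \cite{ivanov}. Our contribution is to reduce every dendrite to one such scalar inequality, to find its exact threshold uniformly in the leak, and to construct dendrites that attain the worst case.

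Sections \ref{sec:scaling} and \ref{sec:morph} describe the closed loop and the role of morphology. Section \ref{sec:main} states and discusses the theorems. Conclusions follow, and the proofs are collected in the appendix.

\section{Synaptic scaling on a dendritic tree}\label{sec:scaling}

\subsection{Cargo transport}
Compartment $0$ is the soma and compartments $1,\dots,n$ form the dendrites. Write $[x]_+=\max\{x,0\}$. The amounts of cargo $m_i\ge0$ obey
\begin{equation}\label{eq:m}
\dot m_i=\delta_{i0}[u]_++\sum_{j\ne i}(J_{ji}-J_{ij})-\omega_m m_i ,
\end{equation}
where $u$ is the production command, $\omega_m>0$ is the degradation rate, and $J_{ij}=J_{ij}(t,m_i,m_j)$ is the flux from $i$ to $j$. Absent edges have zero flux, so any graph is allowed.

The main example is the crowded chain with capacity $c$:
\begin{equation}\label{eq:chain}
\begin{split}
J_{01}&=m_0[c-m_1]_+,\\
J_{i,i+1}&=\tfrac{v_f}{c^2}\,m_i[c-m_{i+1}]_+,\\
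J_{i+1,i}&=\tfrac{v_b}{c^2}\,m_{i+1}[c-m_i]_+,\qquad 1\le i<n .
\end{split}
\end{equation}
On the physical region $u\ge0$, $m_1,\dots,m_n\le c$, this is the transport model of \cite{source}.

\subsection{Channel synthesis and activity}
Cargo is translated at local rates $s_i$, and channels decay at rate $\omega_g>0$. The average conductance $g\ge0$ satisfies
\begin{equation}\label{eq:g}
\dot g=\frac1n\sum_{i=1}^n s_i(t)m_i-\omega_g g .
\end{equation}
As in \cite{source}, calcium is a static nondecreasing function $h$ of conductance. We add a conductance $d(t)\ge0$ that is not under homeostatic control, so the calcium level is $h(g+d)$.

\subsection{Feedback regulation}
Production follows the integral law
\begin{equation}\label{eq:u}
\dot u=k_ue-\omega_uu,\qquad e=r(t)-h(g+d(t)),
\end{equation}
with gain $k_u>0$ and leak $\omega_u\ge0$. The input $r$ is the calcium target, less any calcium that enters by other routes. The following assumption holds throughout.

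\begin{assume}\label{as}
Each $J_{ij}\ge0$ is nondecreasing in $m_i$, nonincreasing in $m_j$, and zero when $m_i=0$. It is locally Lipschitz in $(m_i,m_j)$, locally uniformly in $t$. All dependence on $t$ is measurable and locally bounded, and $0\le s_i(t)\le s$ for a constant $s>0$. The function $h$ is bounded, nondecreasing and $C^1$ on $[0,\infty)$, with $0<\sigma:=\sup h'<\infty$.
\end{assume}

Solutions then exist for all $t\ge0$ and keep $m$ and $g$ nonnegative. Two numbers summarize the loop:
\begin{equation}\label{eq:kappa}
\kappa=\frac{k_u\sigma s}{n\omega_m\omega_g},\qquad T=\frac1{\omega_m}+\frac1{\omega_g}.
\end{equation}
The \emph{speed} $\kappa$ is the rate at which errors would be corrected if there were no lags and both translation and sensing worked at full sensitivity. The \emph{turnover time} $T$ is the sum of the two lifetimes. We measure differences of states $\psi=(m,g,u)$ in the norm
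\[
\|\psi\|=|u|+\omega_m\sum_{i=0}^n|m_i|+\frac{n\omega_m\omega_g}{s}|g| .
\]

\section{Growth and morphology}\label{sec:morph}

The time dependence in \eqref{eq:m}--\eqref{eq:g} represents structural change. Elongation changes capacities and transport rates, as in the rule $c=L/n$ of \cite{source} for a dendrite of length $L$. Branch formation and pruning switch edges on and off. Changes at synapses modify the rates $s_i$. These variations may be arbitrarily fast. We treat them as prescribed: when two solutions are compared, both experience the same history.

When the fluxes and the rates $s_i$ are constant in time, a constant production $p\ge0$ leads to a unique steady conductance $g^*(p)$. This function is nondecreasing, with slope at most $s/(n\omega_m\omega_g)$ (Part 1 of the appendix). Define the \emph{delivery efficiency}
\begin{equation}\label{eq:eta}
\eta=\frac{n\omega_m\omega_g}{s}\,\sup_{p'>p\ge0}\frac{g^*(p')-g^*(p)}{p'-p}\in[0,1].
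\end{equation}
It is the largest fraction of additional cargo that is put to use at steady state. For $\eta>0$ set
\begin{equation}\label{eq:D}
D=\frac1{\omega_m}\ln\frac1\eta .
\end{equation}
If all cargo travelled for a fixed time before being used, that time would be $D$. In a crowded tree there is no single travel time, and $D$ is simply a number read from the steady-state curve.

\section{Speed limits for homeostasis}\label{sec:main}

The threshold comes from a linear experiment. Let $w$ solve
\begin{equation}\label{eq:w}
\Big(1+\frac1{\omega_m}\frac d{dt}\Big)\Big(1+\frac1{\omega_g}\frac d{dt}\Big)\dot w+\kappa w=0
\end{equation}
with $w(0)=1$, $\dot w(0)=-\kappa$ and $\ddot w(0)=0$. This describes an ideal neuron correcting a long-standing unit excess of production. Suppose that, at the first zero $t_0$ of $w$, a jam stops any further correction from reaching the dendrites. The excess already delivered keeps driving the integrator, which overshoots by
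\begin{equation}\label{eq:R}
R=\kappa T+\kappa\int_0^{t_0}w\,dt-1 .
\end{equation}
We define $\Gamma_*$ as the value of $\kappa T$ at which $R=1$. Lemma \ref{lem:const} shows that it is unique and that
\[
1.46<\Gamma_*<1.5 .
\]
It depends only on $\omega_m/\omega_g$, and is about $1.49$ for equal rates.

\begin{thm}\label{thm:safe}
Suppose $\kappa T<\Gamma_*$ and $\omega_u>0$. There are $C,\lambda>0$, depending only on $\kappa,\omega_m,\omega_g,\omega_u$, such that any two solutions of \eqref{eq:m}, \eqref{eq:g}, \eqref{eq:u} satisfy
\[
\|\psi(t)-\tilde\psi(t)\|\le Ce^{-\lambda t}\|\psi(0)-\tilde\psi(0)\|,\qquad t\ge0 .
\]
In particular, time-invariant data give a globally exponentially stable equilibrium, and periodic data give a globally exponentially stable periodic solution.
\end{thm}

The constants do not depend on the graph, the number of compartments or the flux laws. The next theorem shows that the threshold cannot be raised, even for a static uniform chain.

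\begin{thm}\label{thm:chaos}
Fix $\omega_m,\omega_g,h$, a ratio $v_b/v_f\in[0,1)$, and a speed $\kappa$ with $\kappa T>\Gamma_*$. There are a chain \eqref{eq:chain} with constant parameters and $s_i=s$, a gain giving speed $\kappa$, and periodic inputs $r,d$, with the following property for all sufficiently small $\omega_u\ge0$.

The period map has a compact forward invariant set on which the full shift on two symbols is a factor. Its topological entropy there is at least $\ln2$, and the set contains periodic points of every least period. The corresponding solutions satisfy $u>0$ and $m_1,\dots,m_n\le c$.
\end{thm}

A neuron with distal synapses may lose most of its cargo on the way. Its effective speed is then at most $\eta\kappa$, and it needs a large gain. For a fixed tree and constant inputs, such gains are covered by a test that uses only $\eta$.

\begin{thm}\label{thm:static}
Let the fluxes, $s_i$, $r$ and $d$ be constant in time, and let $\eta>0$. Suppose
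\begin{equation}\label{eq:test}
\eta\kappa\,(T+D)<\Gamma_D ,
\end{equation}
where $\Gamma_D\in(1.46,\,3/2]$ is the constant of Lemma \ref{lem:const}. It satisfies $\Gamma_0=\Gamma_*$, and $\Gamma_D=3/2$ whenever $D\ge2T$.

If $\omega_u>0$, the closed loop has a globally exponentially stable equilibrium. If $\omega_u=0$ and an equilibrium exists, every solution converges to an equilibrium, so $e(t)\to0$.
\end{thm}

\begin{thm}\label{thm:sharp}
Fix $\omega_m,\omega_g,h$ and $\Gamma>3/2$. There are time-invariant trees with piecewise linear fluxes satisfying Assumption \ref{as}, and with arbitrarily small $\eta>0$, for which the following holds. For some constant $r,d$ and some gain with $\eta\kappa(T+D)<\Gamma$, the closed loop has a bounded solution that does not converge, for all sufficiently small $\omega_u\ge0$.
\end{thm}

The first consequence is that \emph{molecular turnover sets the worst-case speed of homeostasis}. The Lyapunov test in \cite{source} is a small-gain test, and can succeed only if $\kappa<\omega_u$.\footnote{It also uses the bound $\partial f^T+\partial f\le-2\omega_mI$ on the transport Jacobian, which fails in general. For $n=1$ it forces $m_0=c-m_1$. We use an $\ell_1$ estimate instead.} For the rates used there, $\omega_m=\omega_g=0.1$ and $\omega_u=10^{-5}$, Theorem \ref{thm:safe} allows $\kappa=0.073$. This is more than $7000$ times larger, and it holds on every tree.

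The second consequence is that \emph{the price of morphology can be bounded at steady state}. Condition \eqref{eq:test} treats an arbitrary nonlinear tree as if it added the delay $D$, which grows only logarithmically as the efficiency falls. Queues, backflow and competing branches need not be modelled in order to apply it.

The third consequence is that \emph{linearization at equilibria misses the transition}. The equation $\dot z=-\omega_uz-\int z(t-\theta)\,d\nu(\theta)$, with $\omega_u>0$ and an exponentially decaying kernel $\nu\ge0$, is asymptotically stable if $\int\theta\,d\nu<\pi/2$ \cite{bernard}. At an equilibrium of the chain with $u>0$, the linearized loop has this form, and Lemma \ref{lem:l1} gives $\int\theta\,d\nu\le\kappa T$. So for $\Gamma_*<\kappa T<\pi/2$ the neuron of Theorem \ref{thm:chaos} is chaotic, although all such equilibria, for all frozen inputs, are stable. The cause is a jam at the base of the dendrite, which forms when production exceeds the maximal current of the track. A similar buildup appears in the axonal model of \cite{jennetten}. Homeostatic chaos has been reported in recurrent populations \cite{nicola}; here it needs no recurrent connections.

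Finally, \emph{below the threshold, an oscillation under constant inputs must involve the morphology}. Consider the chain with $c=L/n$, all other data constant, $\omega_u>0$ and $\kappa T<\Gamma_*$. Let $L$ follow any law, activity dependent or not. If $L$ converges to a positive limit, the limit set of $\psi$ is a compact invariant set of the limiting system. By Theorem \ref{thm:safe} it is a single equilibrium. The theorem does not assert that $L$ converges, and the simulations in \cite{source} show oscillations when growth feedback is fast.

\section{Conclusions}

For monotone transport with uniform degradation, we found the exact speed below which synaptic scaling forgets its initial state on every dendrite. A jam in an unbranched dendrite is the worst case, and it permits chaos immediately above the threshold. We also derived a global stability test from the steady-state response.

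The two counterexamples are worst-case constructions. Theorem \ref{thm:chaos} uses designed inputs and gives no lower bound on the amplitude of the chaos. Theorem \ref{thm:sharp} uses designed flux laws. The best constant for constant inputs remains open at a fixed value of $\eta$, and for the particular law \eqref{eq:chain}. A sharp joint limit for scaling and activity-dependent growth also remains open.

\begin{thebibliography}{99}
\bibitem{turrigiano} G. G. Turrigiano, ``The self-tuning neuron: synaptic scaling of excitatory synapses,'' \emph{Cell}, vol. 135, 2008.
\bibitem{oleary} T. O'Leary, A. H. Williams, A. Franci, and E. Marder, ``Cell types, network homeostasis, and pathological compensation from a biologically plausible ion channel expression model,'' \emph{Neuron}, vol. 82, 2014.
\bibitem{williams} A. H. Williams, C. O'Donnell, T. J. Sejnowski, and T. O'Leary, ``Dendritic trafficking faces physiologically critical speed-precision tradeoffs,'' \emph{eLife}, vol. 5, e20556, 2016.
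\bibitem{source} S. Aljaberi, T. O'Leary, and F. Forni, ``Dendritic trafficking: synaptic scaling and structural plasticity,'' arXiv:2011.12067.
\bibitem{global} S. Aljaberi, A. Bellotti, T. O'Leary, and F. Forni, ``Global and local synaptic regulation determine the stability of homeostatic plasticity,'' arXiv:2103.15001.
\bibitem{qualitative} S. Aljaberi, T. O'Leary, and F. Forni, ``Qualitative behavior and robustness of dendritic trafficking,'' \emph{IEEE Conf. Decision and Control}, 2019.
\bibitem{simpson} J. W. Simpson-Porco, ``Analysis and synthesis of low-gain integral controllers for nonlinear systems,'' arXiv:2003.01348.
\bibitem{crandall} M. G. Crandall and L. Tartar, ``Some relations between nonexpansive and order preserving mappings,'' \emph{Proc. Amer. Math. Soc.}, vol. 78, 1980.
\bibitem{como} G. Como, E. Lovisari, and K. Savla, ``Throughput optimality and overload behavior of dynamical flow networks under monotone distributed routing,'' arXiv:1308.1993.
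\bibitem{zarai} Y. Zarai, M. Margaliot, and T. Tuller, ``A deterministic mathematical model for bidirectional excluded flow with Langmuir kinetics,'' \emph{PLoS ONE}, vol. 12, e0182178, 2017.
\bibitem{yorke} J. A. Yorke, ``Asymptotic stability for one dimensional differential-delay equations,'' \emph{J. Differential Equations}, vol. 7, 1970.
\bibitem{krisztin} T. Krisztin, ``On stability properties for one-dimensional functional differential equations,'' \emph{Funkcial. Ekvac.}, vol. 34, 1991.
\bibitem{ivanov} A. Ivanov, E. Liz, and S. Trofimchuk, ``Halanay inequality, Yorke 3/2 stability criterion, and differential equations with maxima,'' \emph{Tohoku Math. J.}, vol. 54, 2002.
\bibitem{bernard} S. Bernard and F. Crauste, ``Optimal linear stability condition for scalar differential equations with distributed delay,'' \emph{Discrete Contin. Dyn. Syst. B}, vol. 20, 2015.
\bibitem{jennetten} G. Jennetten and B. R. Karamched, ``On the road again: how the $N$-lane TASEP and local reservoirs drive jamming in axonal transport,'' arXiv:2610.28952.
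\bibitem{nicola} W. Nicola, P. J. Hellyer, S. A. Campbell, and C. Clopath, ``Chaos in homeostatically regulated neural systems,'' arXiv:1801.09997.
\bibitem{derrida} B. Derrida, E. Domany, and D. Mukamel, ``An exact solution of a one-dimensional asymmetric exclusion model with open boundaries,'' \emph{J. Stat. Phys.}, vol. 69, 1992.
\bibitem{majda} M. G. Crandall and A. Majda, ``Monotone difference approximations for scalar conservation laws,'' \emph{Math. Comp.}, vol. 34, 1980.
\bibitem{covering} P. Zgliczy\'nski and M. Gidea, ``Covering relations for multidimensional dynamical systems,'' \emph{J. Differential Equations}, vol. 202, 2004.
\end{thebibliography}

\section*{Appendix: Proofs of the theorems}

Part 1 compares solutions of the transport equation, and Part 2 analyses a scalar delay inequality. Part 3 combines them to prove Theorems \ref{thm:safe} and \ref{thm:static}. Parts 4 and 5 prove Theorems \ref{thm:chaos} and \ref{thm:sharp}.

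We write $z_\pm=[\pm z]_+$ and $v^\theta(t)=\max_{[t-\theta,t]}v$. The random variable $S$ is the sum of two independent exponential variables with rates $\omega_m$ and $\omega_g$, so $\E S=T$. Differential inequalities concern locally absolutely continuous functions and hold almost everywhere.

\medskip
\noindent\emph{Part 1: comparison of cargo distributions}

\begin{lem}\label{lem:l1}
Let $m,\tilde m$ solve \eqref{eq:m} with productions $p,\tilde p\ge0$ in place of $[u]_+$. Then $P=\sum_i[m_i-\tilde m_i]_+$ satisfies
\[
\dot P\le[p-\tilde p]_+-\omega_mP .
\]
\end{lem}

\pf Sum $\dot m_i-\dot{\tilde m}_i$ over $I=\{i:m_i>\tilde m_i\}$. Fluxes within $I$ cancel. For $i\in I$ and $j\notin I$, monotonicity gives $J_{ij}\ge\tilde J_{ij}$ and $J_{ji}\le\tilde J_{ji}$. \eop

For time-invariant fluxes and constant $p$, the flow is therefore an $\ell_1$ contraction and has a unique equilibrium $m^*(p)$. The lemma shows that each $m_i^*$ is nondecreasing in $p$. Also $\sum_im_i^*(p)=p/\omega_m$. This justifies \eqref{eq:eta}.

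\medskip
\noindent\emph{Part 2: the largest overshoot}

Let $\mu$ be a positive measure on $(0,\infty)$ with finite mass $a>0$ and finite first moment $\Gamma$. For $b\ge0$ define $w_b=1$ on $(-\infty,0]$ and
\[
\dot w_b(t)=-bw_b(t)-\int w_b(t-\theta)\,d\mu(\theta),\qquad t>0 .
\]
This function decreases strictly from time $0$ to its first zero $t_b\le\infty$. If $t_0<\infty$, put
\[
R(\mu)=\Gamma+a\int_0^{t_0}w_0\,dt-1 .
\]
For $\mu=\kappa\,\mathrm{law}(S)$ we recover \eqref{eq:w}--\eqref{eq:R}. Since $\dot w_0(t_0)<0$, the zero persists and $R$ is continuous under perturbations of $\mu$ that are small in total variation with weight $1+\theta$.

\begin{lem}\label{lem:slide}
Let $v:(-\infty,0]\to[0,1]$ satisfy $-\dot v\le bv+\int v^\theta d\mu(\theta)$. If $v(0)\le w_b(\tau)$ for a finite $\tau\in[0,t_b]$, then $v(t)\le w_b(\tau+t)$ for all $t\le0$.
\end{lem}

\pf Let $\tau'$ be the largest number in $[0,\tau]$ such that $v\le w_b(\tau'+\cdot)$. It exists because $0$ has this property. Suppose $\tau'<\tau$.

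Since $w_b$ is nonincreasing, $v^\theta(t)\le w_b(\tau'+t-\theta)$. Hence $w_b(\tau'+t)-v(t)$ is nonincreasing on $[-\tau',0]$. On this interval it is therefore at least $w_b(\tau')-w_b(\tau)>0$. By continuity, $v<w_b(\tau'+\eps+\cdot)$ on $[-\tau'-\eps,0]$ for small $\eps>0$. At earlier times the right side equals $1$. This contradicts the choice of $\tau'$. \eop

\begin{lem}\label{lem:leak}
If $t_0<\infty$, then $t_b<\infty$ and
\[
A_b:=\int_0^\infty\!\mu(\theta,\infty)\,w_b(t_b-\theta)\,d\theta\le R(\mu)+\frac b{4a} .
\]
Moreover $A_0=R(\mu)>0$, and $R(\gamma\mu)\ge\gamma R(\mu)$ for $\gamma\ge1$.
\end{lem}

\pf Let $Y_b(\xi)$ be the value of $\int w_b(t-\theta)d\mu$ at the time when $w_b(t)=\xi\in(0,1)$. Lemma \ref{lem:slide}, applied to a translate of $w_0$, gives $Y_b(\xi)\ge Y_0(\xi)\ge a\xi$. So $w_b$ passes each level at speed at least $Y_0(\xi)+b\xi$, and $t_b\le t_0$.

The function $\int d\mu(\theta)\int_{t-\theta}^tw_b$ equals $\Gamma$ at $t=0$ and $A_b$ at $t=t_b$. Its derivative is $\dot w_b+(a+b)w_b$. Thus
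\[
A_b=\Gamma-1+(a+b)\int_0^{t_b}w_b\,dt ,
\]
and $A_0=R(\mu)$. Using the level $\xi$ as the variable of integration,
\begin{align*}
A_b-A_0&\le\int_0^1\Big(\frac{(a+b)\xi}{Y_0+b\xi}-\frac{a\xi}{Y_0}\Big)d\xi\\
&\le\frac ba\int_0^1\frac{a\xi}{Y_0}\Big(1-\frac{a\xi}{Y_0}\Big)d\xi\le\frac b{4a}.
\end{align*}

The same comparison applies with $\gamma\mu$ in place of the leak. The solution for $\gamma\mu$ reaches zero, and its history at that time dominates the history of $w_0$ at $t_0$. The formula for $A_0$ gives the last claim. \eop

\begin{lem}\label{lem:const}
Fix $D\ge0$ and let $\mu=a\,\mathrm{law}(D+S)$, so that $\Gamma=a(D+T)$. For $\Gamma\ge1.46$, $R(\mu)$ is defined, continuous and strictly increasing in $\Gamma$. It equals $1$ at a unique $\Gamma_D\in(1.46,\,3/2]$. Moreover $\Gamma_0<3/2$, and $\Gamma_D=3/2$ if $D\ge2T$.
\end{lem}

\pf Rescale time so that $a=1$. On $[0,t_0]$ we have $w_0\ge1-t$, and hence
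\[
-\dot w_0(t)\ge1-\E[t-D-S]_+ .
\]
The variable $D+S$ is a convex combination of the constant $\Gamma$ and two exponential variables of mean $\Gamma$. Each of these three, say $Z$, satisfies $\E[t-Z]_+\le t^2/(2\Gamma)$. By convexity so does $D+S$. Therefore
\[
w_0(t)\le1-t+\frac{t^3}{6\Gamma}\quad\text{on }[0,t_0].
\]
For $\Gamma=1.46$ the right side is negative at $t=1.2$, and its integral from $0$ to any $t\le1.2$ is below $0.54$. So $t_0<1.2$ and $R<1$.

Lemma \ref{lem:leak} gives existence and strict monotonicity for larger $\Gamma$. The bound $w_0\ge1-t$ gives $R\ge\Gamma-\frac12$, with strict inequality if $D=0$. If $D\ge2T$ and $\Gamma=3/2$, then $D\ge1$. In this case $w_0=1-t$ on $[0,1]$ and $R=1$. \eop

We apply these facts to the pair of inequalities
\begin{equation}\label{eq:H}
\pm(\dot z+bz)\le\int (z_\mp)^\theta\,d\mu(\theta)+f ,\qquad f\ge0,
\end{equation}
a distributed Yorke condition of the kind studied in \cite{krisztin}.

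\begin{lem}\label{lem:bound}
Let $R(\mu)<1$ and $b\ge0$, and let $z$ satisfy \eqref{eq:H} on $\mathbb R$.

(a) If $z$ vanishes near $-\infty$, then $\sup|z|\le C\|f\|_{L^1}$, where $C$ depends only on $\mu$ and $b$.

(b) If $f=0$ and $|z(t')|=\sup|z|>0$, then $z$ has no zero before $t'$.
\end{lem}

\pf Suppose either claim fails. After scaling, translating and changing sign, we obtain functions $z_j$ satisfying \eqref{eq:H} with $\eps_j=\|f_j\|_{L^1}\to0$, and times $\tau_j>0$, such that
\begin{gather*}
|z_j|\le1\text{ on }(-\infty,\tau_j],\qquad z_j(\tau_j)=1,\\
z_j(0)=0,\qquad z_j>0\text{ on }(0,\tau_j].
\end{gather*}
For (b) the sequence is constant. Put $Q_j(\theta)=\max_{[-\theta,0]}(z_j)_-$. Integrating \eqref{eq:H} over $[0,\tau_j]$ gives
\[
1+b\int_0^{\tau_j}z_j\,dt\le\int_0^\infty\mu(\theta,\infty)Q_j(\theta)\,d\theta+\eps_j .
\]
On this interval $\dot z_j\le a+f_j$, so $\int_0^{\tau_j}z_j\ge(1-\eps_j)^2/(2a)$.

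On $(-\infty,0]$ we have $|\dot z_j|\le a+b+f_j$. A subsequence therefore converges locally uniformly. By dominated convergence in the integrated inequality, the limit $z$ satisfies \eqref{eq:H} there with $f=0$. Lemma \ref{lem:slide} with $v=z_-$ and $\tau=t_b$ gives $\lim Q_j(\theta)\le w_b(t_b-\theta)$. Lemma \ref{lem:leak} now yields
\[
1+\frac b{2a}\le R(\mu)+\frac b{4a},
\]
which is impossible. \eop

\noindent\emph{Part 3: stability of the closed loop}

\emph{Proof of Theorem \ref{thm:safe}.} Let $z=u-\tilde u$ and $\Delta=\|\psi(0)-\tilde\psi(0)\|$. Extend $z$ to $t<0$ by $z(t)=[1+t]_+z(0)$. Integrating Lemma \ref{lem:l1} and then \eqref{eq:g} gives, for $t\ge0$,
\[
\pm(g-\tilde g)(t)\le\frac s{n\omega_m\omega_g}\big(\E z_\pm(t-S)+\Delta\Prob(S>t)\big).
\]
Since $0\le h'\le\sigma$, \eqref{eq:H} holds with $b=\omega_u$ and $\mu=\kappa\,\mathrm{law}(S)$. The forcing is $f=\kappa\Delta\Prob(S>t)$ for $t\ge0$, $f=(1+\omega_u)\Delta$ on $[-1,0)$, and $f=0$ earlier. If $\kappa T<1.46$, multiply $\mu$ by a constant so that its first moment is $1.46$. This preserves \eqref{eq:H}. In all cases Lemma \ref{lem:const} gives $R(\mu)<1$.

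By continuity, choose $0<\lambda<\min\{\omega_u,\omega_m,\omega_g\}$ with $R(e^{\lambda\theta}\mu)<1$. The function $e^{\lambda t}z$ satisfies \eqref{eq:H} with leak $\omega_u-\lambda$, measure $e^{\lambda\theta}\mu$ and forcing $e^{\lambda t}f$. Lemma \ref{lem:bound}(a) gives $|z(t)|\le C\Delta e^{-\lambda t}$. Lemma \ref{lem:l1} and \eqref{eq:g} give the same decay for the other two terms of the norm. The statements on equilibria and periodic solutions follow from the Banach fixed point theorem. \eop

\emph{Proof of Theorem \ref{thm:static}.} If $\omega_u>0$, the equation
\[
\omega_uu=k_u\big(r-h(g^*([u]_+)+d)\big)
\]
has a unique solution, because its right side is continuous and nonincreasing. For either value of the leak, let $\psi^*$ be an equilibrium. Put $p^*=[u^*]_+$, $z=u-u^*$ and $\Delta=\|\psi(0)-\psi^*\|$, and extend $z$ as before. Write $y(m)=\sum_{i\ge1}s_im_i/s$ and $y^*=y(m^*(p^*))$.

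Fix $t\ge0$ and $\nu\ge0$. We compare $m$ with the \emph{shifted} steady state $m^*(p^*+\nu)$. By \eqref{eq:eta}, this state has $y\le y^*+\eta\nu/\omega_m$. Lemma \ref{lem:l1} and the monotonicity of $m^*$ then give
\begin{multline*}
y(m(t))-y^*\le\frac{\eta\nu+\Delta e^{-\omega_mt}}{\omega_m}\\
+\int_0^te^{-\omega_m\theta}[z_+(t-\theta)-\nu]_+\,d\theta .
\end{multline*}
Choose $\nu=(z_+)^D(t)$. The bracket vanishes for $\theta\le D$ and is at most $(z_+)^\theta(t)-\nu$ for $\theta>D$. By \eqref{eq:D}, $\eta/\omega_m=\int_D^\infty e^{-\omega_m\theta}d\theta$. The terms in $\nu$ therefore cancel:
\[
y(m(t))-y^*\le\int_D^\infty\! e^{-\omega_m\theta}(z_+)^\theta(t)\,d\theta+\frac{\Delta e^{-\omega_mt}}{\omega_m}.
\]
Comparison with $m^*([p^*-\nu]_+)$ gives the same bound for $y^*-y(m(t))$, with $z_-$ in place of $z_+$.

Now integrate \eqref{eq:g}, using $v^\theta(t-\theta')\le v^{\theta+\theta'}(t)$. We obtain \eqref{eq:H} with $b=\omega_u$, the same $f$ as before, and
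\[
\mu=\eta\kappa\,\mathrm{law}(D+S).
\]
Enlarge $\mu$ as before if necessary. Condition \eqref{eq:test} gives $R(\mu)<1$. For $\omega_u>0$, the previous proof now gives global exponential stability.

Let $\omega_u=0$. Lemmas \ref{lem:bound}(a) and \ref{lem:l1} show that all solutions are bounded and that every equilibrium is Lyapunov stable. In the limit set of a given solution, choose a complete orbit along which $|z|$ is maximal at time $0$. Sending the initial time to $-\infty$ shows that this orbit satisfies \eqref{eq:H} with $f=0$.

If $z(0)=0$, then $z\equiv0$. Otherwise Lemma \ref{lem:bound}(b) shows that $z$ has a fixed sign on $(-\infty,0]$. Then \eqref{eq:H} makes $|z|$ nonincreasing there, and maximality makes it constant. In both cases $u$ is constant in the past, so Lemma \ref{lem:l1} and \eqref{eq:g} force the orbit to be an equilibrium. The limit set thus contains a stable equilibrium, and the solution converges to it. \eop

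\noindent\emph{Part 4: chaos in a crowded chain}

Choose $g^\circ>0$ such that $\sigma^\circ=h'(g^\circ)$ and $\kappa^\circ=\kappa\sigma^\circ/\sigma$ satisfy $\kappa^\circ T>\Gamma_*$. Put $K=\kappa^\circ\omega_m\omega_g$. Let $w,t_0,R$ be given by \eqref{eq:w}--\eqref{eq:R} with speed $\kappa^\circ$. Then $R>1$.

\emph{Step 1: an ideal jam.} Consider
\begin{equation}\label{eq:jam}
\begin{split}
\dot z&=\rho(t)-K\chi(t)G,\qquad \dot N=z-\omega_mN,\\
\dot G&=N-B-\omega_gG,\\
\dot B&=\begin{cases}z-\omega_mB,&B>0,\\ [z]_+,&B=0,\end{cases}
\end{split}
\end{equation}
with piecewise continuous inputs $\rho\in\mathbb R$ and $\chi\in\{0,1\}$. Here $z$ is production minus the maximal current, $N$ is the total cargo up to a constant, and $B\ge0$ is the backlog in the soma.

The last equation is a reflection at zero, and $\frac d{dt}|B-\tilde B|\le|z-\tilde z|-\omega_m|B-\tilde B|$. So \eqref{eq:jam} is well posed. During a \emph{pause}, meaning $\rho=\chi=0$, $z$ is constant and $(N,B,G)$ converges to a rest state determined by $z$, uniformly on bounded sets.

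Call a continuous map $F:\mathbb R\to\mathbb R$ \emph{realizable} if, for any compact interval and any tolerance, one input of finite duration takes the rest state with $z=x$ to a state with $z$ within that tolerance of $F(x)$, for all $x$ in the interval. Translations are realizable with $\chi=0$. Compositions of realizable maps are realizable, by inserting long pauses.

We claim that $x\mapsto-Rx$ is realizable. The system is positively homogeneous in the state and $\rho$, so it suffices to treat $|x|\le1$. Let $\Lambda=R+1$. After a translation and a pause we may start at rest with $z=x-\Lambda$. Set $\chi=1$. Choose $\rho$ so that the solution with $x=0$ has $z=-\Lambda$ until time $t_0$ and $z=\Lambda$ afterwards. The required impulse at $t_0$ can be replaced by a short pulse, with arbitrarily small error.

Until $t_0$ we have $z=-\Lambda+xw(t)<0$ and $B=0$. Afterwards, as long as $z>0$, the quantity $N-B$ decays at rate $\omega_m$ independently of $z$. So only the deviations $xw$ from before $t_0$ still act on the integrator. Their total effect is $-xA_0=-Rx$, by Lemma \ref{lem:leak}. Hence $z$ moves monotonically from $\Lambda$ towards $\Lambda-Rx$ and does stay positive. Waiting long enough and translating by $-\Lambda$ proves the claim.

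\emph{Step 2: stretching and folding.} Fix one input that realizes $-Rx$ accurately on $[-1,1]$. Let $F_1(x)$ be the final value of $z$ that it produces from rest, now for every $x\in\mathbb R$. Then $F_1$ is continuous, $F_1(-1)>1$ and $F_1(1)<-1$. For large $x$, $z$ is positive throughout, so $N=B$, $G=0$ and $F_1(x)=x+\int\rho$. Thus $F_1(X)>1$ for some $X>1$.

Take $k$ with $R^{2k}>X$. The map $R^{2k}F_1$ is realizable. Put $I_0=[-1,1]$ and $I_1=[1+\delta,X]$ with $\delta>0$ small. This map has the following \emph{crossing property}: it sends the two endpoints of each $I_j$ strictly to opposite sides of the convex hull of $I_0\cup I_1$.

Choose an input that realizes it accurately enough to keep this property. By homogeneity, shrink $\rho$, $I_0$ and $I_1$ so that $|z|<1/8$ along all solutions starting at rest in $I_0\cup I_1$. Finally, put a long pause at the beginning. Both properties then hold uniformly for initial $(N,B,G)$ in any prescribed bounded set. We prescribe $|N|,B\le2/\omega_m$ and $|G|\le2/(\omega_m\omega_g)$, and repeat the input periodically.

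\emph{Step 3: the chain is close to an ideal jam.} The barrier below is the mean-field maximal-current profile, as in \cite{derrida}. The two estimates that follow it are discrete entropy inequalities, as in \cite{majda}.

For small $\eps>0$ take $c=1/\eps$ and $v:=v_f-v_b=\eps^{-2}$. The number $\beta=v_b/v$ is fixed. In the variables $x_i=m_i/c$, $B=m_0/v$ and $p=u/v\ge0$, the chain reads
\[
\dot B=p-\Phi_0-\omega_mB,\quad
\eps\dot x_i=\Phi_{i-1}-\Phi_i-\eps\omega_mx_i ,
\]
where $\Phi_0=B(1-x_1)/\eps$, $\Phi_n=0$ and
\[
\Phi_i=x_i(1-x_{i+1})+\beta(x_i-x_{i+1}),\qquad1\le i<n .
\]
Define
\[
\bar x_i=\frac12+\frac{1+2\beta}{2i+4\beta},\qquad q=1+\frac{\eps\omega_m}{2(1+\beta)},
\]
and $\ell=\lfloor\eps^{-1/2}\rfloor$. Choose $n>\ell$ with $\eps q^{n-1}\ge4/\omega_m$. Let $\mathcal K$ be the compact convex set given by $B\ge0$, $0\le x_i\le\bar x_i$ and
\[
W:=B+\eps\sum_{i=1}^nq^{i-1}x_i\le2/\omega_m .
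\]

This set is forward invariant while $0\le p\le1$. Indeed, $\Phi_i\le(1+\beta)x_i$ for $i\ge1$ gives $\dot W\le1-\omega_mW/2$. The bound on $W$ forces $x_n\le1/2<\bar x_n$. The profile $\bar x$ has $\bar x_1=1$ and all internal fluxes equal to $1/4$. So if $x\le\bar x$ and $x_i=\bar x_i$ for some $i<n$, then $\Phi_{i-1}\le1/4\le\Phi_i$ and $\dot x_i<0$.

We claim that, on time intervals $I$ of bounded length,
\begin{align}
\textstyle\int_I\Phi_0&\le|I|/4+o(1),\label{eq:up}\\
\textstyle\int_I\Phi_0&\ge|I|/4-o(1)\quad\text{if }B\ge\eps\text{ on }I.\label{eq:low}
\end{align}
The errors tend to zero with $\eps$, uniformly over solutions in $\mathcal K$ with $0\le p\le1$.

To prove \eqref{eq:up}, note that $\int_I\Phi_0=O(1)$ by the equation for $B$. For $\xi,\xi'\in[0,1]$ we have
\begin{multline*}
\xi(1-\xi')(\xi'-\xi)-\int_\xi^{\xi'}x(1-x)\,dx\\
=-(\xi'-\xi)^2\Big(\frac12-\frac{\xi'-\xi}3\Big)\le-\frac{(\xi'-\xi)^2}6 .
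\end{multline*}
Summation by parts therefore gives
\[
\frac d{dt}\,\frac\eps2\sum_{i\le\ell}x_i^2\le\Phi_0+O(1)-\frac16\sum_{i<\ell}(x_{i+1}-x_i)^2 .
\]
So $\int_I\sum_{i<\ell}(x_{i+1}-x_i)^2=O(1)$. For $1\le i<\ell$, mass balance gives $\int_I\Phi_0=\int_I\Phi_i+O(\eps\ell)$. Also $\Phi_i\le\frac14+(1+\beta)|x_{i+1}-x_i|$. Averaging over $i$ and using the Cauchy--Schwarz inequality proves \eqref{eq:up}, with error $O(\eps\ell+\ell^{-1/2})$.

To prove \eqref{eq:low}, put $\xi=\bar x_\ell$ and $V=\eps\sum_{i<\ell}[x_i-\xi]_+$. Consider the maximal runs of indices $i<\ell$ with $x_i>\xi$. Since $x_\ell\le\xi$, monotonicity shows that each run has outflow at least $\xi(1-\xi)$. A run not containing $1$ has inflow at most $\xi(1-\xi)$. If $x_1>\xi$, it follows that
\[
\dot V\le\Phi_0-\xi(1-\xi).
\]
If $x_1\le\xi$, the same bound holds, because $\dot V\le0$ and $B\ge\eps$ gives $\Phi_0\ge1-\xi$. Since $0\le V\le\eps\ell$ and $\xi\to1/2$, integration proves \eqref{eq:low}.

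Let $z=p-1/4$, and let $B^\circ$ solve the last equation of \eqref{eq:jam} with this $z$ and with $B^\circ(0)=B(0)$. On an interval where $B-B^\circ>\eps$, this difference grows by at most $o(1)$, by \eqref{eq:low}. On an interval where $B^\circ-B>0$, that difference grows by at most $o(1)$, by \eqref{eq:up}. Hence $B-B^\circ=o(1)$ uniformly over one period.

\emph{Step 4: closing the loop.} Take $s=n\eps^3$ and $k_u=K/(\sigma^\circ\eps^3)$. These give speed $\kappa$. Let $0\le\omega_u\le\eps$, and set
\[
N=B+\eps\sum_ix_i-\frac1{4\omega_m},\qquad G=\frac g\eps-\frac1{4\omega_m\omega_g}.
\]
These variables satisfy their equations in \eqref{eq:jam} exactly. The compact convex set $\mathcal X=\mathcal K\times\{0\le g\le2\eps/(\omega_m\omega_g)\}$ is forward invariant while $0\le p\le1$. It lies within the bounds prescribed in Step 2.

Let $d=g^\circ$ when $\chi=1$. When $\chi=0$, let $d$ be a constant so large that $\sup h-h(d)\le\eps^2$. Put
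\[
r=h(d)+\eps\sigma^\circ\Big(\frac\rho K+\frac\chi{4\omega_m\omega_g}\Big).
\]
Then \eqref{eq:u} becomes $\dot z=\rho-K\chi G+o(1)$. By Step 3 and Gronwall's inequality, solutions starting in $(I_0\cup I_1)\times\mathcal X$ stay within $o(1)$ of those of \eqref{eq:jam} while $0\le p\le1$. Since the latter have $|z|<1/8$, we have $0<p<1$ for the whole period when $\eps$ is small.

Fix such an $\eps$. The period map $(P_z,P_{\mathcal X})$ sends each $I_j\times\mathcal X$ into $\mathbb R\times\mathcal X$, and $P_z$ has the crossing property uniformly over $\mathcal X$.

Given a cyclic word $j_1\dots j_k$, consider the following self-map of $\prod_i(I_{j_i}\times\mathcal X)$:
\begin{align*}
z_i&\mapsto\Pi_i\big(z_i-\varsigma_i(P_z(z_i,\zeta_i)-z_{i+1})\big),\\
\zeta_i&\mapsto P_{\mathcal X}(z_{i-1},\zeta_{i-1}).
\end{align*}
Here $\Pi_i$ is the projection onto $I_{j_i}$. The sign $\varsigma_i$ is $1$ if the left endpoint of $I_{j_i}$ is sent to the left, and $-1$ otherwise. Brouwer's theorem gives a fixed point. By the crossing property no $z_i$ is an endpoint, so the fixed point is a periodic orbit with the given itinerary. This is the standard covering argument \cite{covering}.

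The points whose forward orbits stay in $(I_0\cup I_1)\times\mathcal X$ form a compact set. Its itinerary map is continuous and its image contains every periodic sequence, so it is onto the full shift. This proves Theorem \ref{thm:chaos}. \eop

\noindent\emph{Part 5: oscillations above $3/2$}

We build a tree whose branches reproduce the classical extremal solution of the $3/2$ theorem \cite{yorke}. Fix $3/2<\gamma<\min\{2,\Gamma\}$. Choose $g^\circ>0$ with $\gamma\sigma<\Gamma h'(g^\circ)$. Put $t_1=1+1/\gamma$ and
\[
x^\circ(t)=1-\gamma t+\tfrac12\gamma^2[t-1]_+^2,\qquad0\le t\le t_1 .
\]
This function decreases strictly from $1$ to $\frac12-\gamma<-1$. For $\xi\in[0,1]$, define $\alpha(\xi)$ by $x^\circ(t_1-\alpha(\xi))=-\xi$. Then $\alpha$ is continuous and strictly decreasing, with $\alpha(0)=1$ and $\alpha(1)>0$.

\emph{Step 1: the tree.} We use three large parameters $M,\omega,Q$, chosen in this order, with $M$ and $Q$ integers. Choose the unit of time so that $\omega_m=\omega$. Then $\omega_g$ is a fixed multiple of $\omega$. For $j=1,\dots,M$ put
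\begin{gather*}
\delta=1/M,\qquad\xi_j=(j-1)\delta,\qquad\alpha_j=\alpha(\xi_j),\\
\pi_j=(1+\omega\alpha_j/Q)^{-Q},\qquad\vartheta_j=e^{-\omega}/\pi_j\le1,\\
f_j(x)=\vartheta_j\min\{[x-\xi_j]_+,\delta\}+\min\{[x-\xi_j-\delta]_+,\delta\}.
\end{gather*}
Each $f_j$ is nondecreasing and $1$-Lipschitz.

The soma has total outflow $\omega m_0$. With $X=2\omega m_0-10$ and $u\ge0$, this gives
\[
\dot X=2\omega(u-10-X).
\]
For each $j$ the soma feeds a positive branch with flux $\frac\delta4f_j(X)$, and a negative branch with flux $\frac\delta4(f_j(\infty)-f_j(-X))$. The remaining outflow goes to a leaf. These fluxes all vanish at $m_0=0$. They are nondecreasing in $m_0$, since the $2M$ branch slopes sum to at most $\omega$.

Each branch begins with a chain of $Q$ compartments with linear forward rate $Q/\alpha_j$. The chain transmits a fraction $\pi_j$ of the cargo to a holding compartment. If the holding compartment contains $H$, its total outflow is $H$, shared between a synaptic leaf and a second leaf. Put $c_j=\delta\pi_j/(4\omega+4)$. The synaptic leaf receives $\min\{H,c_j\vartheta_j\delta\}$ on a positive branch and $[H-c_j\delta]_+$ on a negative branch. Synaptic leaves have $s_i=s$, and all other compartments have $s_i=0$. Assumption \ref{as} holds.

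Start with $u=11$ and with $(m,g)$ at the corresponding steady state. This amounts to $X=1$ for $t\le0$. Let $k_j$ be the impulse response of a chain followed by its holding compartment, normalized to mass one, and define
\[
O_j[X]=\min\{(k_j*f_j(X))/\vartheta_j,\ \delta\}.
\]
The total flux into the synaptic leaves is $\eta(1+O)$, where
\[
O=\sum_j\big(O_j[X]-O_j[-X]\big),\qquad\eta=\frac{\delta e^{-\omega}}{4(\omega+1)} .
\]
We always have $|O|\le1$. At steady state, $O$ is $u-10$ clipped to $[-1,1]$. So $\eta$ is exactly the efficiency \eqref{eq:eta}, and $T+D\to1$ as $\omega\to\infty$.

Choose $s$ so that $s\eta/(n\omega_m\omega_g)=\delta$. Set $d=g^\circ-\delta$, $r=h(g^\circ)$ and $k_u=\gamma/(\delta h'(g^\circ))$, and let $0\le\omega_u\le\delta$. Then $\eta\kappa=\gamma\sigma/h'(g^\circ)$, so $\eta\kappa(T+D)<\Gamma$ for large $\omega$.

While $0<u<20$, we have $|\dot u|,|\dot X|\le3$ for large $M$. The soma, the synaptic leaves and the protein act as first-order filters with rates proportional to $\omega$. Each changes the integral of a bounded signal by $O(1/\omega)$. Taking $\omega\ge M$, we obtain on intervals of bounded length
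\begin{equation}\label{eq:X}
X(t)-X(t')=-\gamma\int_{t'}^tO+o(1)\qquad(M\to\infty).
\end{equation}
The condition $0<u<20$ holds for a time $t_1+1<8/3$ after any instant at which $|X|=1$.

\emph{Step 2: what a branch measures.} As $Q\to\infty$, $\vartheta_j\to e^{-\omega(1-\alpha_j)}$, and $k_j$ converges in $L^1$ to
\[
(\omega+1)e^{-(\omega+1)(\theta-\alpha_j)}\mathbf 1_{\theta>\alpha_j}.
\]
Given $M$, we can choose $\omega$ and then $Q$ so large that every $3$-Lipschitz function $X$ satisfies the following.

(i) If $X\le\xi_j$ on $[t-1-\delta,\,t-\alpha_j+\delta]$, then $O_j[X](t)\le\delta^2$.

(ii) If $X\ge\xi_j+2\delta$ somewhere in $[t-1+\delta,\,t-\alpha_j-\delta]$, then $O_j[X](t)=\delta$.

To see this, consider $(k_j*f_j(X))/\vartheta_j$ in the limit $Q\to\infty$. In case (i) it is at most $2\delta e^{-\omega\delta}$. In case (ii), $f_j(X)\ge\delta/2$ within time $\delta/6$ of the given point, so the ratio is at least $\frac\delta2e^{\omega\delta-1}(1-e^{-\omega\delta/6})$.

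\emph{Step 3: half an oscillation.} Call a time $t'$ \emph{ready} for $X$ if $X(t')=1$ and
\[
X(t'-\theta)\ge\min\{1,-x^\circ(t_1-\theta)\},\qquad0\le\theta\le1 .
\]
Time $0$ is ready. We claim that, for large $M$, every ready time $t'$ for $X$ is followed by a ready time for $-X$ in $[t'+t_1,\,t'+t_1+1]$.

Suppose this fails along a sequence $M\to\infty$, with any leaks $\omega_u\le\delta$. Translate $t'$ to $0$. Along a subsequence, $X\to x$ uniformly on $[-2,t_1+1]$, and $\sum_jO_j[\pm X]$ converges weakly to a limit $O^\pm$ on $[0,t_1+1]$. By \eqref{eq:X},
\[
\dot x=-\gamma(O^+-O^-).
\]
By (i) and (ii), for almost every $t$, $O^\pm(t)$ is at least the measure of
\[
\Big\{\xi\in(0,1):\max_{[t-1,\,t-\alpha(\xi)]}(\pm x)>\xi\Big\}
\]
and at most the measure of the same set with $\ge$ in place of $>$.

All these windows end at least $\alpha(1)$ before $t$. We can therefore show that $x=x^\circ$ on $[0,t_1]$ by induction, in steps of length $\alpha(1)$. Let $0<t<t_1$, and suppose $x=x^\circ$ at all nonnegative times up to $t-\alpha(1)$.
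\begin{itemize}
\item We have $x\ge0$ on $[-1,0]$ and $t-\alpha(\xi)<t_1-\alpha(\xi)$. So $-x<\xi$ on the window, and $O^-=0$.
\item If $t\le1$, the window contains $\min\{0,t-\alpha(\xi)\}$. Readiness gives $x>\xi$ at this time, so $O^+=1$.
\item If $t>1$, the maximum of $x$ on the window is $x^\circ(t-1)$. So $O^+=1-\gamma(t-1)$.
\end{itemize}
In each case $\dot x=\dot x^\circ$, which completes the induction.

Next, $X$ returns to $-1$ during $(t_1,t_1+1]$ for large $M$. Otherwise $x\le-1$ on that interval. The bounds on $O^\pm$ would then give $O^+=0$ and $O^-=1$ there. Hence $x(t_1+1)=1/2$, a contradiction.

Let $t_2$ be the first such return. Since $|\dot X|\le3$, we have $t_2-t_1\ge(\gamma-\frac32)/4$ for large $M$. Let $0\le\theta\le1$. If $t_2-\theta\ge t_1$, then $-X(t_2-\theta)\ge1$. Otherwise, strict monotonicity of $x^\circ$ gives, uniformly in $\theta$,
\[
-X(t_2-\theta)=-x^\circ(t_2-\theta)+o(1)>-x^\circ(t_1-\theta).
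\]
So $t_2$ is ready for $-X$, contrary to our supposition. The claim follows.

The argument is unchanged when $X$ is replaced by $-X$. For large $M$ and every $\omega_u\in[0,\delta]$, the solution therefore stays bounded and visits $X=1$ and $X=-1$ alternately for all time. This proves Theorem \ref{thm:sharp}. \eop

\end{document}
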